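# A short proof of the oracle property of the broken adaptive Liu-type estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the oracle property of the Broken Adaptive Liu-Type (BALT) estimator of Lukman, Ali and Adewuyi. One matrix inequality, applied to two exact identities, shows that the BALT update is a contraction in all coordinates at once. Convergence, uniqueness and exact sparsity then follow from Banach's theorem, and the fixed-point equation gives the limiting distribution. The argument covers non-orthogonal designs of diverging dimension and includes the Broken Adaptive Ridge estimator. Read literally, the original statement is false. We prove it with four corrections and show by counterexamples that none can be omitted.

**Keywords:** Variable selection; Liu-type estimator; Broken adaptive ridge; Oracle property; Contraction mapping.

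## 1 Introduction

In a linear regression with strongly correlated predictors, least squares estimates have large variance. Ridge regression [8] and the estimators of Liu [9, 10] reduce this variance at the price of some bias, but they keep every predictor in the model. Sparse penalties such as SCAD [5] and the adaptive Lasso [14] also select variables. They have the oracle property: asymptotically, they find the true submodel and estimate its coefficients as well as if it were known.

Sparsity can also be reached by repeatedly reweighting a ridge penalty, as in Frommlet and Nuel [6]. Dai et al. [4] called the limit of this iteration the Broken Adaptive Ridge (BAR) estimator and established its oracle property. Later work treats structured coefficients [3] and censored responses [13]. Ho and Masuda [7] study a fixed number of iterations, and Cubadda et al. [2] derive error bounds for vector autoregressions from the fixed-point equations.

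Lukman, Ali and Adewuyi [11] obtained BALT by reweighting a Liu-type penalty in the same way. Their main result, Theorem 1, is its oracle property. Their proof follows the scheme of [4], and these two papers are the closest earlier work. The scheme has four stages:

1. Partition the inverse Gram matrix, and show that the null coordinates shrink and that a ball around the true parameter is invariant.
2. Differentiate a reduced map on the remaining coordinates, and show that it is a contraction.
3. Transfer convergence from the reduced map to the actual iteration, using uniform continuity and a perturbed recursion.
4. Obtain asymptotic normality from resolvent expansions.

We keep from [4, 11] the idea of seeking a contraction near the true parameter, but we apply it to the full update. Subtracting the normal equations at two points gives an exact formula for the difference of the updates. An elementary inequality then lets us bound this difference coordinate by coordinate, as for an orthogonal design. No block inverse, derivative, transfer argument or resolvent expansion is needed, and the proof also gives a geometric rate of convergence. The inequality is of a kind familiar from error bounds for linear complementarity problems [1, 12], and we include its short proof.

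Section 2 defines the estimator. Section 3 states the theorem and lists the corrections that the statement in [11] requires. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation and variable selection by BALT

Consider the model

$$y=Z\theta_0+\varepsilon, \tag{1}$$

where $Z$ is a nonrandom $n\times p_n$ matrix of rank $p_n<n$. Put $\Sigma_n=Z^\top Z/n$, and write the least squares estimator as

$$\hat\theta^{LS}=(Z^\top Z)^{-1}Z^\top y=(\ell_1,\dots,\ell_{p_n})^\top .$$

The tuning parameters $\lambda_n>0$, $\xi_n\ge0$ and $d=d_n\in\mathbb R$ are nonrandom, and $\mu=\lambda_n/n$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

Given a current estimate $x$ with no zero entry, the BALT update [11, equation (9)] is

$$g(x)=\arg\min_{v}\Big\{\|y-Zv\|^2+\lambda_n\sum_{j=1}^{p_n}\frac{(v_j+d\,x_j\ell_j)^2}{x_j^2}\Big\}. \tag{2}$$

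The choice $d=0$ gives the BAR update. Let $X=\operatorname{diag}(x)$. Multiplying the normal equations of (2) by $X^2/n$ gives

$$(X^2\Sigma_n+\mu I)\,g(x)=(X^2\Sigma_n-\mu dX)\,\hat\theta^{LS}. \tag{3}$$

Division-free forms of this kind are used in [4, 11] for numerical stability. The matrix on the left is invertible for every $x$ (Lemma 1), so (3) defines $g$ on all of $\mathbb R^{p_n}$. Its $j$th row shows that

$$x_j=0\quad\Longrightarrow\quad g_j(x)=0. \tag{4}$$

The iteration starts from

$$\hat\theta^{(0)}=(Z^\top Z+\xi_nI)^{-1}(Z^\top Z-\xi_nd_0I)\,\hat\theta^{LS},\qquad d_0\in\{0,d\}. \tag{5}$$

This covers both the ridge start in the text of [11] and the Liu-type start in its appendix. The BALT estimator is

$$\hat\theta^*=\lim_{t\to\infty}\hat\theta^{(t)},\qquad \hat\theta^{(t)}=g(\hat\theta^{(t-1)}).$$

**Remark 1** (Orthogonal Case). If $\Sigma_n=I$, then

$$g_j(x)=\frac{x_j^2-\mu dx_j}{x_j^2+\mu}\,\ell_j. \tag{6}$$

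The denominator is at least $x_j^2$, which is the useful bound for a relevant predictor. It is also at least $\mu$, which is the useful bound for an irrelevant one. Lemma 1 makes the same denominators available for a general design, at the cost of a constant factor.

## 3 Large-sample properties of BALT

### 3.1 Oracle Property

Write $\theta_0=(\theta_{01},0)$, where the $q_n\ge1$ entries of $\theta_{01}$ are nonzero. Let $b_{0n}$ and $b_{1n}$ be the smallest and largest of their absolute values. Partition $\hat\theta^*=(\hat\theta_1^*,\hat\theta_2^*)$, $\hat\theta^{LS}=(\hat\theta_1^{LS},\hat\theta_2^{LS})$ and $Z=(Z_1,Z_2)$ accordingly. Put $\Sigma_{n1}=Z_1^\top Z_1/n$, and let

$$\hat\theta^{or}=(Z_1^\top Z_1)^{-1}Z_1^\top y$$

be the oracle estimator. For $\alpha\in\mathbb R^{q_n}$ with no zero entry, set $A=\operatorname{diag}(\alpha)$ and

$$
\begin{aligned}
f(\alpha)&=(Z_1^\top Z_1+\lambda_nA^{-2})^{-1}\big(Z_1^\top y-\lambda_ndA^{-1}\hat\theta^{or}\big),\\
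\bar f(\alpha)&=(Z_1^\top Z_1+\lambda_nA^{-2})^{-1}\big(Z_1^\top y-\lambda_ndA^{-1}\hat\theta_1^{LS}\big).
\end{aligned}\tag{7}
$$

The map $f$ is the one in [11, Theorem 1], with its weights evaluated at $\alpha$. It is the BALT update for the submodel with design $Z_1$. The map $\bar f$ is the restriction of the full update, since (3) and (4) give

$$g(\alpha,0)=(\bar f(\alpha),0). \tag{8}$$

We look for fixed points in the cube

$$\mathcal B_n=\{\alpha\in\mathbb R^{q_n}:\|\alpha-\theta_{01}\|_\infty\le b_{0n}/2\}.$$

The first three conditions below are those of [11]. The last two are discussed in Section 3.2.

(C1) The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

(C2) For some constant $C>1$ and all $n$, the eigenvalues of $\Sigma_n$ lie between $1/C$ and $C$.

(C3) Each of $p_nq_n/\sqrt n$, $\ \xi_nb_{1n}/\sqrt n$, $\ \sqrt{p_n/n}\,/b_{0n}$ and $\lambda_nb_{1n}\sqrt{q_n/n}\,/b_{0n}^2$ tends to $0$.

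(C4) $p_n/\lambda_n\to0$ and $d=O(1)$.

(C5) $d\lambda_n\sqrt{q_n/n}\to0$.

For nonrandom nonzero vectors $a_n\in\mathbb R^{q_n}$, put $s_n^2=\sigma^2a_n^\top\Sigma_{n1}^{-1}a_n$ and

$$T_n=\sqrt n\,s_n^{-1}a_n^\top(\hat\theta_1^*-\theta_{01}),\qquad W_n=\sqrt n\,s_n^{-1}a_n^\top(\hat\theta^{or}-\theta_{01}).$$

Then $W_n=w_n^\top\varepsilon$, where $w_n=Z_1\Sigma_{n1}^{-1}a_n/(\sqrt n\,s_n)$.

**Theorem 1** (Oracle Property). *Assume (C1)–(C4).*

*(i) With probability tending to one, each of $f$ and $\bar f$ has exactly one fixed point in $\mathcal B_n$, the limit $\hat\theta^*$ exists, $\hat\theta_2^*=0$, and $\hat\theta_1^*$ is the fixed point of $\bar f$. The two fixed points coincide if and only if $d(\hat\theta_1^{LS}-\hat\theta^{or})=0$.*

*(ii) If (C5) also holds, both fixed points are within $o_p(n^{-1/2})$ of $\hat\theta^{or}$ in Euclidean norm. Hence*

$$\sqrt n\,s_n^{-1}a_n^\top(\hat\theta_1^*-\theta_{01})\xrightarrow{d}\mathcal N(0,1)$$

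*if and only if $W_n\xrightarrow{d}\mathcal N(0,1)$. This is the case if the errors are normal or if $\|w_n\|_\infty\to0$.*

Points of $\mathcal B_n$ have no zero entry, so part (i) gives exact recovery of the support. It also characterizes $\hat\theta^*$ without reference to the starting value. The next result, which is not used to prove Theorem 1, shows that (C5) cannot be weakened.

**Proposition 1.** *Assume (C1)–(C4). If $T_n\xrightarrow{d}\mathcal N(0,1)$ for every sequence of unit vectors $a_n$, then (C5) holds.*

### 3.2 Relation to the original statement

Theorem 1 of [11] lists only (C1)–(C3). Our statement differs from it in four respects.

1. **The penalty must be large enough.** Conditions (C1)–(C3) allow $\lambda_n$ to be too small to select variables (Example I). The proof in [11] already uses (C4). Its Lemma 1 requires $p_n\delta_n^2/\lambda_n\to0$ for some $\delta_n\to\infty$, and its proof of Theorem 1 takes $d_n=O(1)$.

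2. **The fixed point must be specified correctly.** Uniqueness holds only locally, and the limit is in general fixed by $\bar f$ rather than $f$ (Example II). The argument in [11] is also local, and $\mathcal B_n$ contains its ball of radius $\delta_n\sqrt{p_n/n}$ when $\delta_n$ grows slowly. The two maps are equal if $d=0$ or $Z_1^\top Z_2=0$.

3. **The bias of the Liu term must vanish.** This is (C5), which is necessary by Proposition 1 and does not follow from the other conditions (Example III). It does follow from (C3) whenever $d\,b_{0n}=O(1)$. It is therefore no restriction for BAR, or when the smallest nonzero coefficient stays bounded.

4. **The oracle estimator must itself be asymptotically normal.** The proof in [11] invokes the Lindeberg–Feller theorem, but (C1)–(C3) do not imply its hypothesis (Example IV). By the Cauchy–Schwarz inequality, $\|w_n\|_\infty\to0$ for every choice of $a_n$ if the largest leverage of $Z_1$ tends to zero.

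## 4 Examples

In each example $q_n=1$, $a_n=1$, $\xi_n=0$, the columns of $Z$ are centered with squared norm $n$, and (C1)–(C3) hold. The errors are standard normal except in Example IV.

### 4.1 Example I: A small penalty

Take $\Sigma_n=I_2$, $\theta_0=(1,0)$, $d=0$ and $\lambda_n=1$. The event $\ell_2\ge2\sqrt\mu$ has the same positive probability for every $n$. On this event, (6) shows that $x_2\ge\sqrt\mu$ implies $g_2(x)\ge\ell_2/2\ge\sqrt\mu$. The second coordinate starts at $\ell_2$, so it never falls below $\sqrt\mu$, and selection is inconsistent.

### 4.2 Example II: The fixed points

Take two predictors with correlation $1/2$, and let $\theta_0=(1,0)$, $d=1$ and $\lambda_n=n^{1/4}$. The fixed points of $f$ are the nonzero roots of

$$\alpha^2-\hat\theta^{or}\alpha+\mu(1+\hat\theta^{or})=0.$$

Since $\hat\theta^{or}\to1$ in probability and $\mu\to0$, there are two of them with probability tending to one. Moreover, $\hat\theta^{or}-\ell_1=\ell_2/2\ne0$ almost surely. By Theorem 1(i), with probability tending to one $\hat\theta_1^*$ is not a fixed point of $f$.

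### 4.3 Example III: Bias from the Liu term

Take $p_n=1$, $\theta_0=n^{1/4}$, $d=1$ and $\lambda_n=\sqrt n$, so that (C4) holds. Equations (A.8) and (A.9) of the Appendix give

$$\sqrt n(\hat\theta^*-\hat\theta^{or})=-(1+\ell_1)/\hat\theta^*\to-1$$

in probability. Thus $T_n\xrightarrow{d}\mathcal N(-1,1)$.

### 4.4 Example IV: High leverage

Take $p_n=1$, $Z=\sqrt{n/2}\,(1,-1,0,\dots,0)^\top$, $\theta_0=1$, $d=0$ and $\lambda_n=n^{1/4}$. Let the errors equal $\pm1$ with equal probability. Then (C1)–(C5) hold, but $W_n=(\varepsilon_1-\varepsilon_2)/\sqrt2$ for every $n$. By Theorem 1(ii), $T_n$ does not converge to $\mathcal N(0,1)$.

## 5 Concluding remarks

The oracle property of BALT rests on a deterministic fact: the update is a contraction on a set that contains both the true parameter and the initial estimate. The update preserves zero coordinates, so its unique fixed point in that set is sparse. Randomness enters only through the errors of the least squares and initial estimators, and through the central limit theorem for the oracle estimator.

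The proof uses less than (C3), since $p_nq_n/n\to0$ suffices in place of $p_nq_n/\sqrt n\to0$. It applies to any initial estimator with error $O_p(\sqrt{p_n/n})$, and the contraction factor tends to zero in probability. We do not claim that $p_n/\lambda_n\to0$ is the weakest possible lower bound on the penalty when $p_n$ diverges. The grouping property stated in [11] is a separate result and is not considered here.

## Appendix: Proofs of the Main Results

We abbreviate $p=p_n$, $q=q_n$, $b=b_{0n}$, $\Sigma=\Sigma_n$ and $\ell=\hat\theta^{LS}$. A vector $x\in\mathbb R^p$ is split as $x=(\alpha,\gamma)$ with $\alpha\in\mathbb R^q$; the second block is empty if $p=q$. Both lemmas are deterministic and use only (C2).

**Lemma 1.** *For every diagonal matrix $X$, the matrix $X^2\Sigma+\mu I$ is invertible, and for every $v\in\mathbb R^p$,*

$$\|(X^2\Sigma+\mu I)^{-1}v\|\le2C^2\,\|(X^2+\mu I)^{-1}v\|.$$

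*Proof.* Suppose that $(X^2\Sigma+\mu I)h=(X^2+\mu I)u$. Then $\mu(u-h)=X^2(\Sigma h-u)$, so $(u-h)^\top(\Sigma h-u)\ge0$. Expanding this product gives

$$C^{-1}\|h\|^2\le h^\top\Sigma h\le u^\top(\Sigma+I)h\le2C\|u\|\,\|h\|.$$

Hence $\|h\|\le2C^2\|u\|$. The choice $u=0$ proves invertibility, and $u=(X^2+\mu I)^{-1}v$ proves the bound. □

**Lemma 2.** *Let $\rho\ge\|\ell-\theta_0\|$ and $H=\{(\alpha,\gamma):\alpha\in\mathcal B_n,\ \|\gamma\|\le\rho\}$. Put*

$$\eta=3\mu\sqrt q\Big(\frac2b+|d|\Big),\qquad \Delta=2C^2(\eta+2\rho),\qquad \kappa=2C^2\Big(\frac{10C\Delta}{b}+\frac{2C\Delta\rho}{\mu}+|d|\rho\Big).$$

*If $\kappa<1$, then $g$ maps $H$ into itself and is $\kappa$-Lipschitz on $H$. Its unique fixed point in $H$ has the form $(\alpha^*,0)$.*

*Proof.* The assumption $\kappa<1$ implies $\rho\le\Delta\le b/4$ and $|d|\rho\le1$. Let $x,x'\in H$. For $j\le q$, both $\ell_j$ and $x_j'$ are within $b$ of $x_j$, and therefore

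$$|x_j|\ge b/2,\qquad|\ell_j|\le3|x_j|,\qquad|x_j'|\le3|x_j|. \tag{A.1}$$

For $j>q$, each of $|x_j|$, $|x_j'|$ and $|\ell_j|$ is at most $\rho$. As in Remark 1, we bound $x_j^2+\mu$ below by $x_j^2$ when $j\le q$, and by $\mu$ when $j>q$.

*Step 1: the update is close to $\ell$.* Equation (3) can be written as

$$(X^2\Sigma+\mu I)\big(g(x)-\ell\big)=-\mu(I+dX)\ell. \tag{A.2}$$

The bounds above give

$$\frac{\mu\,|1+dx_j|\,|\ell_j|}{x_j^2+\mu}\le\begin{cases}\eta/\sqrt q,&j\le q,\\ 2|\ell_j|,&j>q.\end{cases}$$

Since $\sum_{j>q}\ell_j^2\le\rho^2$, Lemma 1 yields

$$\|g(x)-\ell\|\le\Delta\qquad\text{for all }x\in H. \tag{A.3}$$

*Step 2: the Lipschitz bound.* Put $X'=\operatorname{diag}(x')$ and $r=\Sigma(\ell-g(x'))$, so that $\|r\|\le C\Delta$ by (A.3). Subtracting (A.2) at $x'$ from (A.2) at $x$ gives

$$(X^2\Sigma+\mu I)\big(g(x)-g(x')\big)=(X^2-X'^2)\,r-\mu d\,(X-X')\,\ell. \tag{A.4}$$

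The $j$th entry on the right is $(x_j-x_j')\{(x_j+x_j')r_j-\mu d\ell_j\}$. Using (A.1) and $3\mu|d|\le\eta\le C\Delta$, we have

$$\frac{|(x_j+x_j')r_j-\mu d\ell_j|}{x_j^2+\mu}\le\begin{cases}(4C\Delta+3\mu|d|)/|x_j|\le10C\Delta/b,&j\le q,\\ 2C\Delta\rho/\mu+|d|\rho,&j>q.\end{cases}$$

Lemma 1 now yields

$$\|g(x)-g(x')\|\le\kappa\|x-x'\|. \tag{A.5}$$

*Step 3: invariance and sparsity.* Let $x=(\alpha,\gamma)\in H$. By (A.3), $\|g(x)-\theta_0\|\le\Delta+\rho\le b/2$, so the first block of $g(x)$ lies in $\mathcal B_n$. By (4), the second block of $g(\alpha,0)$ is zero. Applying (A.5) with $x'=(\alpha,0)$ shows that the second block of $g(x)$ has norm at most $\kappa\|\gamma\|\le\rho$. Thus $g(H)\subseteq H$.

The set $H$ is closed and nonempty, so Banach's theorem gives a unique fixed point $(\alpha^*,\gamma^*)\in H$. It satisfies $\|\gamma^*\|\le\kappa\|\gamma^*\|$, and hence $\gamma^*=0$. □

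*Proof of Theorem 1.* We apply Lemma 2 with $\rho=\max\{\|\ell-\theta_0\|,\|\hat\theta^{(0)}-\theta_0\|\}$. By (C1) and (C2),

$$E\|\ell-\theta_0\|^2=\sigma^2\operatorname{tr}(\Sigma^{-1})/n\le C\sigma^2p/n.$$

By (5), $\hat\theta^{(0)}=\ell-(1+d_0)M\ell$, where $M=\xi_n(Z^\top Z+\xi_nI)^{-1}$ has norm at most $\min(1,C\xi_n/n)$. Thus

$$\|M\ell\|\le\|\ell-\theta_0\|+C\xi_nb_{1n}\sqrt q/n,$$

and (C3) and (C4) give $\rho=O_p(\sqrt{p/n})$. Since $b\le b_{1n}$, the last condition in (C3) gives

$$\mu\sqrt q/b=o(n^{-1/2}). \tag{A.6}$$

It follows that $\Delta=O_p(\sqrt{p/n}+\mu\sqrt q)$, and so

$$\kappa=O_p\Big(\frac{\sqrt{p/n}}{b}+\frac{\mu\sqrt q}{b}+\frac p{\lambda_n}+\sqrt{\frac{pq}n}\Big)=o_p(1). \tag{A.7}$$

*Part (i).* On the event $\{\kappa<1\}$ we have $\rho\le b/2$, so $\hat\theta^{(0)}\in H$. By Lemma 2, the iterates converge to $\hat\theta^*=(\alpha^*,0)$, with

$$\|\hat\theta^{(t)}-\hat\theta^*\|\le\kappa^t\|\hat\theta^{(0)}-\hat\theta^*\|.$$

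By (8), a point $\alpha\in\mathcal B_n$ is fixed by $\bar f$ exactly when $(\alpha,0)\in H$ is fixed by $g$. Hence $\alpha^*$ is the only fixed point of $\bar f$ in $\mathcal B_n$.

The submodel $y=Z_1\theta_{01}+\varepsilon$ satisfies (C1)–(C4) with $q$ in place of $p$, because the eigenvalues of $\Sigma_{n1}$ also lie between $1/C$ and $C$. Its update is $f$. What we have just proved, applied to this submodel, shows that $f$ too has exactly one fixed point in $\mathcal B_n$ with probability tending to one.

By (7), the equation $\bar f(\alpha^*)=\alpha^*$ reads

$$\Sigma_{n1}(\hat\theta^{or}-\alpha^*)=\mu\Big(\frac{1+d\ell_j}{\alpha_j^*}\Big)_{j\le q}. \tag{A.8}$$

Also by (7), $f(\alpha^*)=\bar f(\alpha^*)$ if and only if $d(\hat\theta_1^{LS}-\hat\theta^{or})=0$. This proves (i).

*Part (ii).* Equations (A.8) and (A.1) give $\|\alpha^*-\hat\theta^{or}\|\le C\eta$, and $\sqrt n\,\eta\to0$ by (A.6) and (C5). The same bound in the submodel covers the fixed point of $f$. Since $s_n^2\ge\sigma^2\|a_n\|^2/C$, we obtain $T_n-W_n=o_p(1)$, and the stated equivalence follows from Slutsky's lemma.

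Finally, $W_n=w_n^\top\varepsilon$ with $\|w_n\|^2=\sigma^{-2}$. For normal errors, $W_n$ is exactly $\mathcal N(0,1)$. If $\|w_n\|_\infty\to0$, then for every $\tau>0$,

$$\sum_{i=1}^nE\big[w_{ni}^2\varepsilon_i^2\,\mathbb 1\{|w_{ni}\varepsilon_i|>\tau\}\big]\le\sigma^{-2}E\big[\varepsilon_1^2\,\mathbb 1\{|\varepsilon_1|>\tau/\|w_n\|_\infty\}\big]\to0.$$

This is Lindeberg's condition, so $W_n\xrightarrow{d}\mathcal N(0,1)$. □

*Proof of Proposition 1.* On $\{\kappa<1\}$, equations (A.1), (A.3) and (A.7) give

$$\max_{j\le q}|\ell_j/\alpha_j^*-1|\le2\Delta/b=o_p(1). \tag{A.9}$$

Let $e=(1,\dots,1)^\top\in\mathbb R^q$ and take $a_n=\Sigma_{n1}e/\|\Sigma_{n1}e\|$. The numbers $c_n=\sigma^{-1}\{q/(e^\top\Sigma_{n1}e)\}^{1/2}$ are bounded away from zero and infinity. Put $m_n=c_nd\lambda_n\sqrt{q/n}$. By (A.8), (A.6) and (A.9),

$$W_n-T_n=c_n\lambda_n\sqrt{\frac qn}\cdot\frac1q\sum_{j\le q}\frac{1+d\ell_j}{\alpha_j^*}=m_n\{1+o_p(1)\}+o_p(1).$$

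Both $T_n$ and $W_n$ are bounded in probability, so the nonrandom sequence $m_n$ is bounded. Along any subsequence on which $m_n\to m$, we have $W_n\xrightarrow{d}\mathcal N(m,1)$. Since $EW_n^2=1$, the sequence $W_n$ is uniformly integrable, and so $m=\lim EW_n=0$. Hence $m_n\to0$, which is (C5). □
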